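# Finite-Block Transaction Fee Mechanisms for Floating-Point Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** With continuous valuations and finite blocks, a transaction fee mechanism (TFM) that is truthful and resists side contracts between the miner and a single user can confirm nothing. Gafni and Yaish showed that integer valuations allow positive revenue, but their mechanism needs infinite blocks. We show that finite blocks suffice when valuations and bids are floating-point numbers with relative precision $\delta$ and maximum $H$. Once the block size $k$ is at least a constant times $\frac c\delta\log\frac{c\log H}{\delta}$, we give a prior-free randomized TFM that is exactly incentive compatible for users, for the miner, and for coalitions of the miner with up to $c$ users, at any level of demand. It confirms a $1-O(c/(\delta k))$ fraction of the optimal value in expectation, counted before fees are burnt, and its expected revenue is at least $c$ times the $k$-th highest bid. We prove matching bounds for $\delta\le 1/16$. The efficiency loss is optimal up to a constant factor for every $c\ge2$. For fixed $c\ge1$ and $\delta$, the block size needed for constant efficiency is $\Theta(\frac c\delta\log\log H)$ as $H$ grows.

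**Keywords:** Auctions · Transaction fees · Collusion · Discrete valuations

## 1 Introduction

A blockchain needs a transaction fee mechanism (TFM) most when there are more transactions than a block can hold. The mechanism is run by a miner who can omit bids, invent bids, and make side contracts with users. Roughgarden [9] asked whether a TFM can be incentive compatible for users and the miner while also resisting their collusion.

For continuous valuations, the answer under congestion is negative [2,3,7]. In particular, Chung and Shi [3] show that with finite blocks, a truthful TFM that resists collusion between the miner and one user never confirms a transaction, even if it is randomized.

Gafni and Yaish [6] observed that fees are discrete. For integer valuations they give a truthful, side-contract-proof TFM that earns one unit per transaction. It requires infinite blocks, and they prove that this is necessary for deterministic mechanisms on the unbounded integers. They suggest studying other choices of the bid steps. This leaves open whether discreteness is of any use when blockspace is scarce.

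### 1.1 Our Approach

We treat the grid of possible valuations as a parameter. Our main example is the floating-point grid, which consists of the integers up to $H$ that have at most $\log(1/\delta)$ significant bits. As in [6], both valuations and bids lie on the grid. We otherwise use the plain model of [3], with standard expected utilities, no prior, and any number of users. The miner controls the block, and the protocol may draw random coins after the block is fixed.

**Possibility with finite blocks.** Our main result, Theorem 4.2, is a TFM that is dominant strategy incentive-compatible (DSIC), myopic miner incentive-compatible (MMIC), and side-contract-proof against the miner and up to $c$ users ($c$-SCP). All three properties hold exactly. It needs a block size of $k=\Omega(\frac c\delta\log\frac{c\log H}\delta)$. On every valuation profile, the expected value of the confirmed transactions is at least a
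$$1-\frac{50c}{\delta k}$$
fraction of the optimum. The theorem holds for every finite grid with non-decreasing gaps, with the number of grid points in place of $\log H$. To our knowledge, it is the first TFM for congested finite blocks that has these properties in the plain model with standard utilities.

**Matching bounds.** On floating-point grids with $\delta\le1/16$, we prove three bounds for all randomized DSIC and $c$-SCP mechanisms.

1. For $2\le c\le k/2$, the efficiency loss is $\Omega(\min\{1,c/(\delta k)\})$ (Theorem 5.1).
2. For fixed $c\ge 1$ and $\delta$ and large $H$, constant efficiency requires $k=\Omega(\frac c\delta\log\log H)$ (Theorem 5.2). Together with our construction, this determines the required block size up to an absolute constant (Corollary 5.3).
3. The miner cannot be guaranteed more than $\delta k$ times the $k$-th highest bid. With the largest admissible $c$, our mechanism is within a logarithmic factor of this (Proposition 5.4).

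**The idea.** A user who overbids in order to raise the price may have to buy at a full grid step above its value. If no single bid has much influence on the price, this risk covers the user's effect on $c+1$ copies of the price. We pay the miner these $c+1$ copies, which is enough to deter it from lowering the price for $c$ partners. The difficulty is that a bid with no chance of confirmation takes no risk, so its influence must be exactly zero. Section 4 builds a random price that meets both requirements.

Proofs that do not appear in the body are in Appendix A.

### 1.2 Related Work

Roughgarden [9] defined DSIC, MMIC and off-chain-agreement (OCA) proofness for TFMs, and Chung and Shi [3] defined $c$-SCP. Impossibility results for OCA-proofness appear in [2,7]. Zhang *et al.* [12] respond to the finite-block barrier by replacing SCP with protection against costless harm.

Earlier positive results for SCP with finite blocks change the incentive requirements or the miner's powers. The burning second-price auction of [3] assumes that unconfirmed overbids and fake bids carry a future cost. Tang and Yao [11] adapt it to proof of stake, using a tick size. Chen *et al.* [1] use Bayesian incentive compatibility. Shi *et al.* [10] use multi-party computation or allow an additive error in incentives. Their approximately incentive-compatible staircase mechanism, whose price rises with the number of confirmed bids, is the closest design to ours. They also show that a fixed additive error cannot give welfare that scales with the valuations in the plain model.

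Our Lemmas 3.1 and 3.2 adapt arguments of [3,10] to a grid. Our price borrows two ideas from differential privacy: noisy threshold tests [4], and smoothing a statistic according to its distance from neighboring inputs [8]. Gafni [5] decomposes collusions into single-bidder moves, as we do. He shows that 2-SCP implies $c$-SCP for all $c$, for continuous bids under a tie-breaking assumption. Theorems 4.2 and 5.1 show that this collapse does not extend to randomized mechanisms on a grid.

## 2 Model

We write $z^+=\max\{z,0\}$, and $\log$ is in base two.

### 2.1 Transaction Fee Mechanism

**Bid space.** Valuations and bids lie in a grid $0=g_0<g_1<\dots<g_L$ with gaps $\Delta_j=g_j-g_{j-1}$. The bid $g_j$ has *level* $j$. Bidding $0$ means sending no transaction.

**Definition 2.1 (Grids).** For $0<\delta\le1/2$, a grid is *$\delta$-regular* if its gaps are non-decreasing and $\Delta_j\ge\delta g_j$ for all $j$. If $1/\delta\le H$ are powers of two, the *floating-point grid* $F(\delta,H)$ consists of the numbers $m2^t\le H$ with integers $0\le m\le1/\delta$ and $t\ge0$.

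In $F(\delta,H)$, the gaps up to the point $1/\delta$ equal $1$, and above it $\delta g_j\le\Delta_j\le2\delta g_j$. The grid is $\delta$-regular, its largest gap is $\delta H$, and $L\le(\log H)/\delta$. The choice $\delta=1/H$ gives all integers up to $H$.

**Rules.** A *block* contains at most $k$ positive bids. A TFM has an *intended inclusion rule*, which selects a block from the pending bids and which the miner may ignore. Its *confirmation*, *payment* and *burning rules* are enforced by the protocol and see only the block. All rules are anonymous and may be randomized. The protocol's coins are drawn after the block is fixed, and no actor can bias them.

We require every TFM to be *ex-post individually rational* (EPIR): unconfirmed bids pay nothing, and confirmed bids pay between zero and their bid. We also require it to be *ex-post burn balanced* (EPBB): the miner receives between none and all of each payment, and the rest is burnt.

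### 2.2 Actors

A user's utility is its value if its transaction is confirmed, less its payment. The miner's utility is its revenue. Any actor may create *fake bids*, which have value $0$ and whose payments it bears. Actors maximize expected utility, and a coalition maximizes the sum of its members' utilities.

### 2.3 The TFM Desiderata

**Definition 2.2 (DSIC).** If the miner follows the intended rule, then for any bids of the others, no user gains by misreporting or adding fake bids.

**Definition 2.3 (MMIC and $c$-SCP).** Consider the miner and a set $C$ of users, and fix any bids of the other users. The coalition may change its members' bids, add fake bids, and choose any block from the resulting bids. A TFM is *$c$-SCP* if for $|C|\le c$, no such deviation gives more joint utility than bidding truthfully and following the intended rule. *MMIC* is the case $C=\emptyset$.

**Definition 2.4 (Efficiency).** The *value surplus* $V$ of a profile is the sum of its $k$ highest values. The *efficiency* of a TFM is the largest $\eta$ such that, under honest behavior, the expected value of the confirmed transactions is at least $\eta V$ on every profile.

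As in [6], efficiency measures the allocation, and burnt fees are not subtracted.

## 3 The Influence of a Single Bid

We begin with two constraints that guide our design and underlie our lower bounds. For a bid profile $\mathbf b$ and an honest miner, let $x_i$ be user $i$'s confirmation probability, $p_i$ its expected payment, $u_i=b_ix_i-p_i$ its truthful utility, and $R$ the expected revenue.

**Lemma 3.1.** *Consider a DSIC and $c$-SCP TFM, with $c\ge1$. Raise bid $i$ from $g_{l-1}$ to $g_l$, and let $X$ and $P$ be the changes in $x_i$ and $p_i$. Then $X,P\ge0$, and:*

1. *$R$ increases by at most $\min\{\Delta_lX,\ (\Delta_l/g_l)P\}$.*
2. *For any set $C$ of at most $c-1$ other users, $\sum_{a\in C}u_a$ changes by at most $\Delta_lX$ in absolute value.*

*Proof.* DSIC for the two values gives $g_{l-1}X\le P\le g_lX$, so $X,P\ge0$. Let $Z_C$ be the change in $R+\sum_{a\in C}u_a$. Applying SCP to the miner and $C\cup\{i\}$, for both values of $i$, gives
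$$g_{l-1}X\le P-Z_C\le g_lX.$$
Thus $Z_\emptyset\le P-g_{l-1}X$, and the first claim follows from $P\le g_lX$. Both $P-Z_C$ and $P-Z_\emptyset$ lie in an interval of length $\Delta_lX$, which gives the second. ∎

**Lemma 3.2.** *In a 1-SCP TFM, if the profile consists of $k+1$ equal bids, every user has utility zero.*

*Proof.* Let $s\le k$ be the random size of the intended block. Let $u(s)\ge0$ be the utility of a bid in a block of size $s$, with $u(0)=0$. By anonymity, each user has utility $u=\mathbb E[s\,u(s)]/(k+1)$. The miner can draw the same $s$ and put its partner in every non-empty block. Its revenue is unchanged, and the partner gets $\mathbb E[u(s)]\ge\frac{k+1}ku$. Hence $u=0$. ∎

So competition must drive the price all the way up to the users' value, although each bid can move it only a little.

## 4 Efficient $c$-SCP TFMs via Floating-Point Bids

### 4.1 The Noisy Quote Auction

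Fix a $\delta$-regular grid and an integer $c\ge1$. Set
$$\alpha=\frac1{4c+5},\qquad q=1+\alpha\delta,\qquad \kappa=\frac{10(c+1)}{\delta}\,q^{1-k}.$$
We assume that the block is large enough that
$$\kappa L\le 1/k^2.\tag{1}$$
Since $\ln q\ge\delta/(18c)$, there is an absolute constant $C_0$ such that (1) holds whenever $k\ge C_0\frac c\delta\ln\frac{cL}\delta$. Condition (1) implies $q^{1-k}\le1/(40k^2)$ and $k\ge c+1$.

**Coins.** The protocol draws independent non-negative integers $G_1,\dots,G_L$ with
$$\Pr[G_j\ge m]=h(m):=\frac{\delta}{q^m-1+\delta}\qquad(m\ge0).$$
We set $h(m)=1$ for $m<0$, and $f(m)=h(m)-h(m+1)=\Pr[G_j=m]$. The protocol also draws an independent *reserve* $\rho$. It equals each of the $L$ midpoints $(g_{j-1}+g_j)/2$ with probability $\kappa$, and is $0$ otherwise.

**Quotes.** If a bid has $n$ competitors at level $j$ or higher, level $j$ *quotes* it the level
$$Y_j(n)=j-(k-1-n-G_j)^+.$$
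That is, the quote gives a discount of one level for each free slot, where the number of free slots is reduced by noise. The quote is at most $j$, equals $j$ when $n\ge k-1$, and rises by zero or one when $n$ rises by one. For $t\le j$,
$$Y_j(n)\ge t\iff G_j\ge k-1-n-(j-t).\tag{2}$$

**Prices.** For a profile $\mathbf b$ of any size, let $T$ be the level of its highest bid. Let $N_j$ count the bids at level $j$ or higher, and let $N_j^{-i}$ be this count without bid $i$. Define
$$\tau_i=\max_{1\le j\le T}Y_j(N_j^{-i})^+,\qquad \tau_*=\max_{1\le j\le T}Y_j(N_j-1)^+,$$
where an empty maximum is $0$. The *price* of bid $i$ is $\pi_i=\max\{g_{\tau_i},\rho\}$. The *reference price* is $\pi_*=\max\{g_{\tau_*},\rho\}$, which is the price of a highest bid. For fixed coins, every price is non-decreasing in every bid. Let
$$R(\mathbf b)=(c+1)\,\mathbb E[\pi_*(\mathbf b)-\rho].$$

**Definition 4.1 (Noisy quote auction, NQA).**

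**Intended inclusion rule:** include the $k$ highest positive bids, or all of them if there are fewer, breaking ties uniformly at random.

**Confirmation rule:** compute prices from the block, and confirm bid $i$ if $b_i\ge\pi_i$.

**Payment rule:** a confirmed bid pays $\pi_i$.

**Burning rule:** let $P(\mathbf b)$ be the expected total payment of the block $\mathbf b$. The miner receives the fraction $R(\mathbf b)/P(\mathbf b)$ of each payment, with $0/0=0$, and the rest is burnt.

We prove below that $R\le P$, so the burning rule is well defined and the expected revenue is $R$. By (2), the distribution functions of $\tau_i$ and $\tau_*$ are explicit products, so both expectations take polynomially many arithmetic operations in $k$ and $L$.

**Theorem 4.2.** *On a $\delta$-regular grid, and under condition (1), the NQA has the following properties.*

1. *It is EPIR, EPBB, DSIC, MMIC and $c$-SCP.*
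2. *Its efficiency is at least $1-50c/(\delta k)$.*
3. *Given at least $k$ positive bids, its expected revenue is at least $c$ times the $k$-th highest bid.*

We prove the first part next, and the other two in Appendix A.

### 4.2 Incentive Guarantees

We use two elementary estimates. The last inequality of Lemma 4.4 is the reason for our choice of noise.

**Lemma 4.3.** *On a $\delta$-regular grid, for $0\le d<l$, we have $g_{l-d}\le(1-\delta)^dg_l$ and $\Delta_{l-d}\le4(1-\delta)^d\Delta_l$.*

**Lemma 4.4.** *For every integer $y$,*
$$h(y)\le q^{-y},\qquad h(y-1)\le\left(1+\tfrac1c\right)h(y),\qquad f(y-1)\le\left(1+\tfrac1c\right)f(y).$$
*For every $m\ge0$,*
$$I(m):=\sum_{d=0}^m(1-\delta)^df(m-d)\prod_{y=m-d+1}^m(1-h(y))\ \le\ \frac{h(m)}{4(c+1)}.$$

Since $\alpha\le1/9$, we also have
$$q(1-\delta)\le1-\tfrac45\delta.\tag{3}$$

For a bid $i$ whose true value is $v_i$, define
$$U_i(\mathbf b)=\mathbb E\big[(v_i-\pi_i)\mathbf 1\{\pi_i\le b_i\}\big],\qquad \overline U_i(\mathbf b)=\mathbb E\big[(v_i-\pi_i)^+\mathbf 1\{\rho\le b_i\}\big].$$
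If $\mathbf b$ is a block containing $i$, then $U_i$ is its utility. We always have $\overline U_i\ge\max\{U_i,0\}$. If $b_i=v_i$, both quantities equal $\mathbb E[(v_i-\pi_i)^+]$.

The next lemma lets us use these formulas on profiles that do not fit in a block.

**Lemma 4.5.** *Under the intended inclusion rule, the expected revenue on any profile $\mathbf b$ is $R(\mathbf b)$. The utility of bid $i$ is at most $\overline U_i(\mathbf b)$, with equality if $b_i=v_i$.*

*Proof.* This is immediate if there are at most $k$ positive bids. Otherwise, let $t$ be the level of the $k$-th highest. Counts above level $t$ are the same in the block and in $\mathbf b$. At levels $j\le t$, the counts used for prices are at least $k-1$ in both, so the quote is $j$. Thus $\pi_*$ and the prices of included bids are the same in the block and in $\mathbf b$.

The utility of $i$ is therefore $U_i(\mathbf b)$ times its inclusion probability. If this probability is less than one, then $b_i\le g_t\le\pi_i$ for all coins. A truthful bid then has $U_i(\mathbf b)=\overline U_i(\mathbf b)=0$. ∎

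The core of the proof is an analysis of a one-level change in one bid.

**Lemma 4.6.** *Let $\mathbf b'$ be obtained from $\mathbf b$ by raising bid $i$ from $g_{l-1}$ to $g_l$. Let $D=\mathbb E[\pi_*(\mathbf b')-\pi_*(\mathbf b)]$, so that $R$ increases by $(c+1)D$.*

- *(a) For every $a\ne i$, $\ \mathbb E[\pi_a(\mathbf b')-\pi_a(\mathbf b)]\le(1+\frac1c)D$.*
- *(b) If $v_i\le g_{l-1}$, then $U_i(\mathbf b)-U_i(\mathbf b')\ge(c+1)D$.*
- *(c) If $v_i\ge g_l$, then $\overline U_i(\mathbf b')\ge\overline U_i(\mathbf b)$.*
- *(d) For fixed coins, any price that changes is at most $g_l$ in both profiles.*

*Proof.* Only quotes of level $l$ can change or appear, and they are at most $l$. This proves (d).

Let $n=N_l^{-i}$ and $m=k-1-n$. If $n\ge1$, then $T$ is unchanged, and we call the step *interior*. If $n=0$, then $T$ rises from $l-1$ to $l$, and we call it a *top* step.

*Part (a).* For $a\ne i$ or $a=*$, let $M_a$ be the maximum of $0$ and the quotes in $\tau_a$ from levels other than $l$. Let $\phi_a(t)$ be the probability that level $l$ contributes a quote of at least $t$ to $\tau_a$ in $\mathbf b'$ but not in $\mathbf b$. Put
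$$w_t=\mathbb E[\max\{g_t,\rho\}-\max\{g_{t-1},\rho\}]\in[0,\Delta_t].$$
By independence,
$$\mathbb E[\pi_a(\mathbf b')-\pi_a(\mathbf b)]=\sum_{t=1}^lw_t\Pr[M_a<t]\,\phi_a(t).\tag{4}$$
Since $N_j^{-a}\ge N_j-1$, we have $M_a\ge M_*$.

In an interior step, (2) gives $\phi_*(t)=f(m-l+t)$. The value $\phi_a(t)$ is the same if $b_a\ge g_l$, and is $f(m-l+t-1)$ otherwise. In a top step, $\phi_*(t)=h(m-l+t)$ and $\phi_a(t)=h(m-l+t-1)$. In all cases Lemma 4.4 gives $\phi_a\le(1+\frac1c)\phi_*$, so (4) proves (a).

*Parts (b) and (c) for an interior step.* The price $\pi_i$ does not change, which gives (c). For (b), let
$$\sigma=\Pr[\rho<g_l],\qquad S=\Pr\big[Y_j(N_j^{-i})\le l\text{ for all }l<j\le T\big].$$
Level $l$ quotes $l$ to bid $i$ with probability $h(m)$, and lower levels quote less. So $\Pr[\pi_i=g_l]\ge\sigma Sh(m)$. Raising the bid only adds purchases at prices above $v_i$, and a purchase at $g_l$ loses at least $\Delta_l$. Hence
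$$U_i(\mathbf b)-U_i(\mathbf b')\ge\sigma Sh(m)\Delta_l.\tag{5}$$

We now bound $D$. If $m<0$, then $D=0$, so assume $m\ge0$. Fix $t=l-d\ge1$. The event $M_*<t$ constrains the levels on both sides of $l$.

- For $j>l$, it requires $Y_j(N_j^{-i}-1)\le l-1$. One more competitor raises a quote by at most one, so $Y_j(N_j^{-i})\le l$. These conditions hold together with probability at most $S$.
- For $t\le j<l$, the count in $\tau_*$ is $N_j-1=N_j^{-i}\ge n$. By (2), the quote is below $t$ with probability at most $1-h(m-j+t)$.

Different levels have independent coins, so
$$\Pr[M_*<l-d]\le S\prod_{y=m-d+1}^m(1-h(y)).$$
Also $w_t\le\sigma\Delta_t$ for $t\le l$. By (4) and Lemmas 4.3 and 4.4,
$$D\le4\sigma S\Delta_l\,I(m)\le\frac{\sigma Sh(m)\Delta_l}{c+1}.$$
Together with (5), this proves (b).

*Parts (b) and (c) for a top step.* Here $i$ is a highest bid in both profiles, so $\pi_i=\pi_*$ in both. By (3), (4) and Lemmas 4.3 and 4.4,
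$$D\le\sum_{d=0}^{l-1}\Delta_{l-d}\,h(k-1-d)\le4\Delta_lq^{1-k}\sum_{d\ge0}\big(q(1-\delta)\big)^d\le\frac{\kappa\Delta_l}{2(c+1)}.\tag{6}$$
Let $E$ be the event $\rho=(g_{l-1}+g_l)/2$, which has probability $\kappa$.

For (b), raising the bid helps for no outcome of the coins. If $i$ buys in $\mathbf b$, then by (d) it also buys in $\mathbf b'$, at a price no lower. Any new purchase is at a price above $g_{l-1}\ge v_i$. On $E$ there is a new purchase, with a loss of at least $\Delta_l/2$. The expected loss is thus at least $\kappa\Delta_l/2\ge(c+1)D$.

For (c), the rise in price lowers $\overline U_i$ by at most $D\le\kappa\Delta_l/4$. On the event $E\cap\{Y_l(0)<l\}$, the quantity averaged in $\overline U_i$ rises from $0$ to $v_i-\rho\ge\Delta_l/2$. This event has probability $\kappa(1-h(k-1))\ge\kappa/2$, so the gain covers the loss. ∎

*Proof of Theorem 4.2, part 1.* EPIR holds by construction.

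*(MMIC and $c$-SCP.)* Fix a set $C$ of at most $c$ users and a block that the coalition can produce. Randomized deviations are mixtures of such blocks. Write the block as a profile $\mathbf b$ indexed by all users and fake bids, with $0$ for every omitted bid. Let $\mathbf b^\circ$ be the honest profile: members of $C$ bid their values, fake bids are $0$, and all outside bids are present.

Let $C^+$ consist of $C$ and the fake bids. The coalition's utility from its block is at most
$$\Phi(\mathbf b)=R(\mathbf b)+\sum_{a\in C^+}U_a(\mathbf b),$$
since $U_a\ge0$ for an omitted bid. We move from $\mathbf b$ to $\mathbf b^\circ$ in two phases.

In the first phase we remove overbids. Among all $i\in C^+$ with $b_i>v_i$, choose one with the lowest bid, say $g_l$, and lower it by one level. By Lemma 4.6(b), $R+U_i$ does not decrease. All prices weakly fall, and we claim that no other $U_a$ with $a\in C^+$ decreases. If $b_a\le v_a$, its payoff is non-increasing in its price. If $b_a>v_a$, then $b_a\ge g_l$ by our choice of $i$. By Lemma 4.6(d), whenever its price changes, it buys both before and after the change and pays less.

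We repeat this until no overbid remains. Then $\Phi$ has not decreased, all fake bids are $0$ and contribute nothing, and $\mathbf b\le\mathbf b^\circ$ in every coordinate.

In the second phase we use the upper bound
$$\Psi(\mathbf b)=R(\mathbf b)+\sum_{a\in C}\overline U_a(\mathbf b)\ge\Phi(\mathbf b),$$
and raise bids one level at a time until we reach $\mathbf b^\circ$. This corrects underbids and restores omitted outsiders. In each step $R$ gains $(c+1)D$. For a member $a$ other than the mover, $\overline U_a$ falls by at most the expected rise in its price. By Lemma 4.6(a), these losses total at most $c(1+\frac1c)D=(c+1)D$. If the mover is a member, its own term does not fall, by Lemma 4.6(c). So $\Psi$ does not decrease.

The deviation therefore yields at most $\Psi(\mathbf b^\circ)$, which is the honest joint utility by Lemma 4.5.

*(EPBB.)* The inequality $\Phi(\mathbf b)\le\Psi(\mathbf b^\circ)$ uses only the definitions of $R$, $U$ and $\overline U$. Apply it to any block, treating all its bids as fake and taking no real users. It reads $R(\mathbf b)-P(\mathbf b)\le0$. Since $R\ge0$, the miner's fraction lies in $[0,1]$.

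*(DSIC.)* A user's fake bids have non-positive utility. By Lemma 4.5, its real bid earns at most $\overline U_i$. Removing the fake bids lowers prices, so it does not decrease $\overline U_i$. If $b_i<v_i$, Lemma 4.6(c) shows that raising the bid to $v_i$ does not decrease $\overline U_i$. If $b_i\ge v_i$, monotonicity of prices gives
$$\overline U_i(\mathbf b)\le\mathbb E\big[(v_i-\pi_i(v_i,\mathbf b_{-i}))^+\big].$$
In both cases the bound is the truthful utility. ∎

**Remark 4.7 (Valuations off the grid).** Suppose that values are arbitrary numbers in $[0,g_L]$ and that honest users round them down to the grid. MMIC remains exact. A user or a coalition gains at most the sum of its members' rounding errors by deviating. This is because replacing rounded values by true ones raises the utility of any strategy by an amount between zero and that sum. By [3], exact guarantees are impossible in this setting.

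## 5 Matching Bounds

The results of this section apply to all randomized TFMs in our model. First, the efficiency loss in Theorem 4.2 has the right order.

**Theorem 5.1.** *On $F(\delta,H)$ with $\delta\le1/8$ and $2\le c\le k/2$, every DSIC and $c$-SCP TFM has efficiency at most*
$$1-\min\Big\{\frac1{16},\ \frac{c-1}{64\,\delta k}\Big\}.$$

Intuitively, users have no utility when $k+1$ of them bid $H$. By Lemma 3.1, their utility stays low until about $c/\delta$ of them have lowered their bids. Until then, DSIC prevents the mechanism from giving the vacated slots to the low bids.

The second bound shows that the block must grow with the range of values, even for $c=1$.

**Theorem 5.2.** *Consider $F(\delta,H)$ with $\delta\le1/16$, and let $c\ge1$. Let $K$ be the least power of two that is at least $(k+1)/\delta$, and suppose that $n=\lfloor\log H/(2\log K)\rfloor\ge1$. Every DSIC and $c$-SCP TFM has efficiency at most*
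$$\frac{4c^3}{n}\exp\Big(\frac{8\delta k}{c}\Big).$$

The proof finds a scale of values at which small groups of users pay very little. At this scale, the miner must earn about $c$ times a user's payment, or it would exclude its partners' competitors. By Lemma 3.1, a new user adds only about $\delta$ times its payment to the revenue. So revenue grows by a factor of $1+O(\delta/c)$ per user, and it must become large by the time the block is full.

**Corollary 5.3 (The required block size).** *There is an absolute constant $C_1$ with the following property. Fix $c\ge1$, $\delta\le1/16$ and $\eta\in(0,1)$. For all sufficiently large $H$, the least block size $k^*$ that admits a DSIC, MMIC and $c$-SCP TFM of efficiency at least $\eta$ on $F(\delta,H)$ satisfies*
$$\frac{c}{16\delta}\ln\log H\ \le\ k^*\ \le\ C_1\frac c\delta\ln\log H.$$

*Proof.* For the upper bound, apply Theorem 4.2 with $k=\lceil C_0\frac c\delta\ln\frac{c\log H}{\delta^2}\rceil$. The efficiency tends to one as $H$ grows.

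For the lower bound, suppose $k\le\frac c{16\delta}\ln\log H$. Then $\exp(8\delta k/c)\le\sqrt{\log H}$, while $n=\Omega(\log H/\log\log\log H)$. So the bound of Theorem 5.2 tends to zero, uniformly over these $k$. ∎

Finally, $c$ also controls revenue. Let $b_{(k)}$ denote the $k$-th highest bid.

**Proposition 5.4.** *On $F(\delta,H)$, no DSIC and 1-SCP TFM guarantees expected revenue $\gamma\, b_{(k)}$ on every profile for a factor $\gamma>\delta k$. If $\delta k\ge C_0\ln(kL)$, some NQA guarantees $\gamma=\Omega(\delta k/\log(kL))$.*

*Proof.* Raise $k$ bids from $0$ to $H$, one after another. All gaps are at most $\delta H$, so by Lemma 3.1 each bid adds at most $\delta H$ to the revenue. For the second claim, assume without loss of generality that $C_0\ge2$, and take $c=\lfloor\delta k/(C_0\ln(kL))\rfloor$. Then $c/\delta\le k$, so (1) holds and Theorem 4.2 applies. ∎

## 6 Discussion

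**Precision and range.** On floating-point grids, the required block size grows linearly with the coalition size and with $1/\delta$, but only doubly logarithmically with the range. This reconciles our result with [6]. The integers up to $H$ have $\delta=1/H$, so the block needed by our construction grows without bound as the cap is removed.

**Burning.** For small $\delta$, heavy burning under congestion is unavoidable. On $k+1$ bids of $H$, Lemmas 3.1 and 3.2 limit the joint utility of the miner and all users to $(k+1)\delta H$. Near-optimal efficiency therefore cannot be strengthened to near-optimal surplus net of burning.

**Other notions of collusion.** The NQA resists coalitions of a chosen size $c$. We do not claim that it is OCA-proof, a property that concerns the coalition of all users. Finding the best efficiency of DSIC, MMIC and OCA-proof TFMs on a given grid is a natural next question.

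**Remaining gaps.** Theorem 5.1 needs $c\ge2$, and the optimal loss for $c=1$ may be smaller. Corollary 5.3 is asymptotic in $H$, and we have not optimized constants. The NQA also relies on unbiased protocol randomness, which can be difficult to obtain on a blockchain [7].

## A Proofs

### Proof of Lemma 4.3

The first inequality follows by iterating $g_{j-1}\le(1-\delta)g_j$.

For the second, let $s=\lceil1/\delta\rceil-1$. If $d\le s$, then $\Delta_{l-d}\le\Delta_l\le(1-\delta)^{d-s}\Delta_l$. If $d>s$, monotonicity of the gaps gives
$$(s+1)\Delta_{l-d}\le g_{l-d+s}\le(1-\delta)^{d-s}g_l\le(1-\delta)^{d-s}\Delta_l/\delta.$$
Since $s+1\ge1/\delta$, we again get $\Delta_{l-d}\le(1-\delta)^{d-s}\Delta_l$. Finally, $(1-\delta)^{-s}\le(1-\delta)^{-1/\delta}\le4$ for $\delta\le1/2$. ∎

### Proof of Lemma 4.4

For $m\ge0$, let
$$\lambda_m=q^mh(m)=\delta+(1-\delta)h(m).$$
This sequence is non-increasing and starts at $1$, so $h(m)\le q^{-m}$. For negative arguments that inequality is trivial.

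From $1/h(m+1)-1/h(m)=\alpha q^m$ we obtain
$$\frac{h(m)}{h(m+1)}=1+\alpha\lambda_m\le1+\alpha,\qquad f(m)=\alpha q^mh(m)h(m+1)\le\alpha\lambda_mh(m).$$
For $y\ge1$ it follows that
$$\frac{f(y-1)}{f(y)}=\frac{h(y-1)}{q\,h(y+1)}\le(1+\alpha)^2\le1+\frac1c.$$
For $y\le0$, we have $f(y-1)=0$ and $h(y-1)=h(y)$. This proves the first three inequalities.

Let $\theta=\frac1{4(c+1)}$, so that $\theta(1-\alpha)=\alpha$. We show $I(m)\le\theta h(m)$ by induction. First, $I(0)=f(0)\le\alpha\le\theta$. For $m\ge1$,
$$I(m)=f(m)+(1-\delta)(1-h(m))\,I(m-1).$$
Write $\lambda=\lambda_{m-1}$, and note that $(1-\delta)(1-h(m-1))=1-\lambda$. Then
$$\begin{aligned}
\frac{I(m)}{h(m)}&\le\alpha\lambda+\theta(1-\delta)\Big(\frac{h(m-1)}{h(m)}-h(m-1)\Big)\\
&=\alpha\lambda+\theta(1-\delta)\big(1-h(m-1)+\alpha\lambda\big)\\
&\le\alpha\lambda+\theta(1-\lambda+\alpha\lambda)=\theta.\qquad∎
\end{aligned}$$

### Proof of Theorem 4.2, parts 2 and 3

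*(Efficiency.)* Sort the intended block as $b_1\ge b_2\ge\dots$. Its total value is $V$. The event $\rho>0$ has probability at most $1/k^2$, and so costs at most $V/k^2$.

Suppose that $\rho=0$, and consider the bid of rank $r$, at level $l$. Let $\varepsilon_r$ be the probability that it is not confirmed. This happens only if some level $j$ with $l<j\le T$ quotes it at least $l+1$. For such $j$, its count is $N_j\in[1,r-1]$. By (2), level $j$ rejects it with probability $h(y_j)$, where
$$y_j=k-N_j-(j-l).$$

Put $z_j=q^{-y_j}$. If $z_j\le1/2$, then $h(y_j)\le\delta z_j/(1-z_j)\le2\delta z_j$. We use a union bound if this holds for all $j$, and the bound $\varepsilon_r\le1$ otherwise. This gives
$$\varepsilon_r\le\max\Big\{2\delta\sum_jz_j,\ 2\max_jz_j\Big\}.\tag{7}$$

The block contains $N_j$ bids of at least $g_j$, so $g_j\le V/N_j$. By Lemma 4.3 and (3),
$$b_rz_j\le\big(q(1-\delta)\big)^{j-l}\,V\,\frac{q^{N_j-k}}{N_j}\le\big(1-\tfrac45\delta\big)^{j-l}\,V\psi_r,\qquad\psi_r:=q^{1-k}+\frac{q^{r-k}}r.$$
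The last step uses the convexity of $x\mapsto q^x/x$ on $[1,r]$. Substituting into (7) gives $b_r\varepsilon_r\le\frac52V\psi_r$.

It remains to sum $\psi_r$. The terms $q^{r-k}/r$ with $r\ge k/2$ sum to at most $\frac2k\cdot\frac q{q-1}$. By convexity, each term with $r<k/2$ is at most $q^{1-k}+\frac2kq^{-k/2}$. Using $q^{1-k}\le1/(40k^2)$,
$$\sum_{r=1}^k\psi_r\le\frac{3k}2q^{1-k}+q^{-k/2}+\frac2k\Big(1+\frac1{\alpha\delta}\Big)\le\frac1k\Big(\frac2{\alpha\delta}+\frac94\Big).$$
The fraction of $V$ that is lost is therefore at most
$$\frac1{k^2}+\frac5{2k}\Big(\frac2{\alpha\delta}+\frac94\Big)\le\frac1k\Big(\frac{20c+25}\delta+7\Big)\le\frac{50c}{\delta k}.$$

*(Revenue.)* Let $t$ be the level of the $k$-th highest bid. Then $N_t-1\ge k-1$, so $\tau_*\ge t$ for all coins. Hence
$$R\ge(c+1)\Pr[\rho=0]\,g_t\ge(c+1)(1-1/k^2)\,g_t\ge c\,g_t.\qquad∎$$

### Proof of Theorem 5.1

Let $s=\lfloor\min\{k/2,\ (c-1)/(8\delta)\}\rfloor\ge1$. Let $\mathbf b^j$ consist of $k+1-j$ bids of $H$ and $j$ bids of $H/2$.

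Fix $c-1$ users who keep the bid $H$ along the sequence $\mathbf b^0,\dots,\mathbf b^s$. Their total utility at $\mathbf b^0$ is zero by Lemma 3.2. Lower one other bid from $H$ to $H/2$, one level at a time. All gaps are at most $\delta H$, and the changes in that bid's confirmation probability sum to at most one. By Lemma 3.1, the fixed users' total utility rises by at most $\delta H$. By anonymity, each high bidder in $\mathbf b^s$ thus has utility at most
$$\frac{s\delta H}{c-1}\le\frac H8.$$

Let $x$ be the confirmation probability of a low bid in $\mathbf b^{s+1}$. A high bidder in $\mathbf b^s$ can bid $H/2$ and obtain at least $xH/2$. So DSIC gives $x\le1/4$.

The value surplus of $\mathbf b^{s+1}$ is $V=(k-s)H+sH/2\le kH$. The expected confirmed value is at most
$$(k-s)H+(s+1)H/8\le V-sH/4.$$
The relative loss is at least $s/(4k)$. The theorem follows since $\lfloor y\rfloor\ge y/2$ for $y\ge1$. ∎

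### Proof of Theorem 5.2

On the profile of $m$ bids equal to $v$, let $x_m(v)$, $p_m(v)$ and $u_m(v)$ be each user's confirmation probability, expected payment and utility. Let $R_m(v)$ be the revenue. For $1\le s\le c$, let
$$W_s(v)=R_s(v)+s\,u_s(v)\in[0,sv]$$
be the joint utility of the miner and $s$ users of value $v$, when no one else bids.

*Choosing a scale.* The miner and $s$ users of value $v'$ can bid $v$, add $m-s$ fake bids of $v$, and run the intended rule. So for $m\ge s$, SCP gives
$$W_s(v')\ge s\,x_m(v)\,v'-\big(m\,p_m(v)-R_m(v)\big).\tag{8}$$
The subtracted term is the expected burn, which is non-negative. For $m=s$ and $v'=v$, (8) is an equality. Taking $m=s$ and $v'>v$ therefore shows that $W_s(v)/v$ is non-decreasing in $v$.

The sum $\sum_{s\le c}W_s(v)/v$ lies in $[0,c^2]$, and $K^{2n}\le H$. Hence there is $v\in\{K^n,K^{n+1},\dots,K^{2n-1}\}$ with
$$\frac{W_s(Kv)}{Kv}-\frac{W_s(v)}v\le\gamma:=\frac{c^2}n\qquad\text{for all }s\le c.\tag{9}$$
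Fix this $v$, and omit it from the notation. Since $K^{n-1}\ge n$, we have $\gamma v\ge c^2K\ge c/\delta$.

*Revenue covers several payments.* Let $1\le m\le k+1$ and $s=\min\{m,c\}$. Apply (8) with $v'=Kv$ and divide by $K$. Since $K\ge2m$, (9) gives
$$s\,x_mv\le W_s+\gamma v+p_m/2.$$
The miner and $s$ of the $m$ users can also ignore all the other bids, so
$$R_m+s(x_mv-p_m)\ge W_s.$$
Combining the two inequalities,
$$Q_m:=R_m+\gamma v\ge\big(s-\tfrac12\big)p_m\ge s\,p_m/2.\tag{10}$$

*Revenue grows slowly.* Raise the $m$-th bid from $0$ to $v$, and apply Lemma 3.1 to each step. The steps up to $1/\delta$ have gap $1$, and together add at most $1$ to the revenue. The other steps have $\Delta_l/g_l\le2\delta$, and together add at most $2\delta p_m$. By (10) and $Q_m\ge c/\delta$,
$$Q_m-Q_{m-1}\le1+2\delta p_m\le\frac{5\delta}sQ_m.$$
As $5\delta/s\le5/16$, this implies $Q_m\le Q_{m-1}\exp(8\delta/s)$. We have $Q_0=\gamma v$ and $\sum_{m=1}^{k+1}1/\min\{m,c\}\le1+\ln c+k/c$. Since $8\delta\le1/2$,
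$$R_{k+1}\le Q_{k+1}\le2c\,\gamma v\exp(8\delta k/c).\tag{11}$$

*Efficiency requires revenue.* By Lemma 3.2, $u_{k+1}=0$. The miner and one of these $k+1$ users can ignore the others, so $R_{k+1}\ge W_1\ge u_1$. A lone user of value $v$ can bid $v/2$. If the TFM has efficiency $\eta$, that bid is confirmed with probability at least $\eta$, so $u_1\ge\eta v/2$. By (11),
$$\eta\le4c\,\gamma\exp(8\delta k/c)=\frac{4c^3}n\exp(8\delta k/c).\qquad∎$$
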